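# The Limits of Convex Lower Bounding by Product Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product rule underestimates $f_1(x_1)\cdots f_N(x_N)$ by applying a convex nondecreasing function to the convex envelopes of transformed factors $p\circ f_i$. The underestimators of Maranas and Floudas, the logarithmic underestimator and composite relaxations are of this type. The best worst-case accuracy of such rules is studied for continuous factors with prescribed nonnegative ranges, when the dictionary of transformations is fixed before the factors are known. For two factors and $m$ transformations per factor, the least worst-case distance to the convex envelope is of order $1/\log^2(2m)$. It is of order $k^{-2}$ for dictionaries of pseudo-dimension $k$, and of order $m^{-3/2}$ when the $m$ transformations are convexified simultaneously. For $N$ factors with a fixed range $[1,r]$, no rule with $N^{o(1)}$ separately convexified transformations asymptotically improves on Specht's ratio, which is the guarantee of the logarithm alone. Polynomially many transformations suffice for any fixed ratio $1+\epsilon$. All lower bounds hold already for increasing, convex, real analytic factors.

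**Keywords:** Global optimization, products of univariate functions, convex envelopes, lower bounds

## 1. Introduction

Branch and bound methods for nonlinear equations discard a rectangle once a convex relaxation shows that it contains no solution. Their efficiency depends on how closely nonconvex terms can be underestimated. Maranas and Floudas [10] singled out products of univariate functions, and reduced their underestimation to the computation of univariate convex envelopes. This paper asks how much accuracy a reduction of that kind can deliver. Existing approaches to products may be arranged in three groups: (i) factorable rules; (ii) rules based on transformed factors; and (iii) methods which work with the graphs of the factors.

Factorable rules go back to McCormick [11]. They insert relaxations of the factors into a relaxation of the bilinear term. In [10] this is done with exact univariate envelopes, conditions are given under which the envelope of a product of two functions results, and longer products are treated recursively. Tsoukalas and Mitsos [15] sharpened the rule and extended it to general outer functions. These rules are inexpensive, but in general they do not give the envelope.

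The second group first applies a transformation to the values of each factor. Logarithms and powers are the usual choices [8], [12], and Khajavirad, Michalek and Sahinidis [7] exploit convex transformability more generally. The composite relaxations of He and Tawarmalani [5] use underestimators of the truncations $\min(f_i,c)$, and their limit for infinitely many truncations is an optimal transport problem [6]. The closest earlier negative result known to us is due to Zhu, He and Tawarmalani [16], who show by example that even this limit misses the envelope. Their example concerns one family of transformations, and leaves open whether a better family exists.

Methods of the third group approximate the graph of each factor by a polytope and convexify the product over these polytopes. They converge to the envelope [16], but need a new convex hull computation for each product. They lie outside the model studied here.

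In the present work the transformations, and the function which combines their envelopes, are both arbitrary. For two factors the optimal worst-case error is found up to absolute constants (Theorem 4). For many factors it is shown that rules of subpolynomial order are asymptotically no better than the logarithm (Theorem 5), while polynomial order removes this barrier (Theorem 6).

The two-factor results reduce the question to one-sided approximation of concave functions. They then draw on Bronshtein's entropy bound [2], a counting argument in the manner of Maiorov and Ratsaby [9], and the width exponent $3/2$ of Gluskin [4]. The lower bound for many factors uses Cauchy perturbations of the factors, which a small dictionary cannot detect because conjugates of bounded functions are exponentially integrable [17].

## 2. Problem Description

Fix ranges $I_i=[a_i^L,a_i^U]$ with $0\le a_i^L<a_i^U$. A *factor* is a continuous function $f_i$ from $[0,1]$ onto $I_i$, and
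$$F(\mathbf x)=\prod_{i=1}^N f_i(x_i).$$
Other rectangles are obtained by rescaling. The convex envelope $\phi(h)$ of a bounded function $h$ is the pointwise supremum of its affine minorants. Logarithms are natural unless indicated.

A *dictionary* $D=(D_1,\dots,D_N)$ consists of nonempty sets $D_i$ of bounded Borel functions on $I_i$, called transformations. It may depend on $N$ and on the ranges, but not otherwise on the factors. A *product rule* over $D$ consists of finitely many $p_{ij}\in D_i$ and a convex nondecreasing function $\Psi$, possibly taking the value $+\infty$, such that
$$\Psi\big((p_{ij}(a_i))_{i,j}\big)\le\prod_i a_i\qquad\text{for all } a_i\in I_i. \tag{1}$$
It yields the convex underestimator
$$L(\mathbf x)=\Psi\big((\phi(p_{ij}\circ f_i)(x_i))_{i,j}\big).$$
The rule has *order* $m$ if it uses at most $m$ transformations per factor. No limit is placed on the complexity of $\Psi$. For continuous transformations, (1) is necessary for validity on all factors, since the envelopes are exact at $\mathbf x=0$ and the values $f_i(0)$ are arbitrary.

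Theorem 1 of [10] is a rule of order one with $p(a)=a$. So are its recursive versions, with intermediate bounds obtained by multiplying ranges, and so is their maximum over all groupings. The *logarithmic rule* $\exp\big(\sum_i\phi(\log f_i)\big)$ also has order one.

A *joint rule* of order $m$ convexifies the transformations of each factor simultaneously. Let $H_i$ be the closed convex hull of the curve
$$x\mapsto\big(x,\,p_{i1}(f_i(x)),\dots,p_{im}(f_i(x))\big).$$
The rule returns $\inf\{\Psi(\mathbf z_1,\dots,\mathbf z_N):(x_i,\mathbf z_i)\in H_i\}$, where $\Psi$ is convex and satisfies (1).

The best outer function has a probabilistic description, in the spirit of [6]. Call a random vector $\mathbf A\in\prod_i I_i$ *admissible at* $\mathbf x$ if
$$\mathbb E\,p(A_i)\ge\phi(p\circ f_i)(x_i)\qquad\text{for all } i \text{ and all } p\in D_i,$$
and define
$$L_D(\mathbf x)=\inf\Big\{\mathbb E\prod_iA_i:\ \mathbf A\text{ is admissible at }\mathbf x\Big\}.$$

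**THEOREM 1** *Every product rule over $D$ satisfies $L\le L_D$. If $D$ is finite, then $L_D$ is itself given by a product rule. If $D_i$ is the linear span of $p_{i1},\dots,p_{im}$, then $L_D$ is the best joint rule with these transformations.*

**Proof:** The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. Hence (1) gives $\Psi((\mathbb Ep_{ij}(A_i))_{i,j})\le\mathbb E\prod_iA_i$, and monotonicity proves the first claim.

For the second, take $\Psi(\mathbf z)=\inf\{\mathbb E\prod_i A_i:\mathbb Ep_{ij}(A_i)\ge z_{ij}\}$. This function is nondecreasing, satisfies (1), and is convex because distributions can be mixed.

With equalities in place of the inequalities, the same formula gives the largest convex function satisfying (1). By separation, $(x_i,(\mathbb Ep_{ij}(A_i))_j)$ lies in $H_i$ exactly when $\mathbb Ep(A_i)\ge\ell(x_i)$ for every $p$ in the span and every affine minorant $\ell$ of $p\circ f_i$. This is admissibility. ■

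A lower bound on $\phi(F)-L_D$ therefore applies even if a rule over $D$ is selected after the factors and the point are known.

Put $\hat D_i=\{\alpha+\beta p:\alpha\in\mathbb R,\ \beta\ge0,\ p\in D_i\}$. For a bounded function $u$ on $I_i$ define
$$\mathbb E^*u(A_i)=\inf\{\mathbb E\,q(A_i):q\in\hat D_i,\ q\ge u\}.$$
The next theorem is the source of all upper and lower bounds in this paper.

**THEOREM 2**

*(i) If $\mathbf A$ is admissible at $\mathbf x$ and $\ell_i$ is an affine minorant of $u\circ f_i$, then $\ell_i(x_i)\le\mathbb E^*u(A_i)$.*

*(ii) Let $u_i$ be continuous, concave and nondecreasing on $I_i$, with $\sum_iu_i(a_i)\le\prod_ia_i$ throughout. For every random vector $\mathbf A\in\prod_i I_i$ and every $\gamma>0$ there are increasing, convex, real analytic factors and a point $\mathbf x$ such that*
$$L_D(\mathbf x)\le\mathbb E\prod_iA_i,\qquad \phi(F)(\mathbf x)\ge\sum_i\mathbb E^*u_i(A_i)-\gamma .$$

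**Proof:** If $q\in\hat D_i$ and $q\ge u$, then $\mathbb Eq(A_i)\ge\phi(q\circ f_i)(x_i)\ge\ell_i(x_i)$. This proves (i).

For (ii), choose a polynomial $v_i$ which is concave on $I_i$ and satisfies $v_i'>0$ and $u_i\le v_i\le u_i+\gamma/N$ there. A Bernstein polynomial of $u_i$ plus a small increasing affine function will do. Let $\ell_i$ be the increasing affine map from $[0,1]$ onto $v_i(I_i)$, and put $f_i=v_i^{-1}\circ\ell_i$. These factors have the stated properties, and $\sum_i\ell_i-\gamma$ is an affine minorant of $F$.

Since $\hat D_i$ contains the constants, $\mathbb E^*v_i(A_i)$ lies in $v_i(I_i)$. Define $x_i$ by $\ell_i(x_i)=\mathbb E^*v_i(A_i)$. The second inequality follows from $v_i\ge u_i$.

It remains to check that $\mathbf A$ is admissible. An affine minorant of $p\circ f_i$ has the form $\alpha+\beta\ell_i$ with $\alpha+\beta v_i\le p$. If $\beta>0$, then $(p-\alpha)/\beta$ is a majorant of $v_i$ in $\hat D_i$, so $\mathbb Ep(A_i)\ge\alpha+\beta\ell_i(x_i)$. If $\beta\le0$, the same inequality follows from $\mathbb Ev_i(A_i)\le\ell_i(x_i)$. ■

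## 3. Products of Two Univariate Functions

Let $N=2$ and $\Delta=|I_1||I_2|$. The worst-case error of a dictionary is
$$\operatorname{err}(D)=\sup_{f_1,f_2,\mathbf x}\big(\phi(F)(\mathbf x)-L_D(\mathbf x)\big).$$
Let $\mathcal K_1$ be the set of concave functions on $I_1$ whose difference quotients all lie in $I_2$, and define $\mathcal K_2$ symmetrically. Put
$$\omega_i=\sup\{\mathbb E^*u(A)-\mathbb Eu(A):u\in\mathcal K_i,\ A\text{ a random variable in }I_i\}.$$
These univariate quantities determine the error of every dictionary within a factor of two.

**THEOREM 3** *For every dictionary,*
$$\max(\omega_1,\omega_2)\le\operatorname{err}(D)\le\omega_1+\omega_2 .$$
*The lower bound holds already for increasing, convex, real analytic factors.*

**Proof:** Let $\ell_1(x_1)+\ell_2(x_2)$ be an affine minorant of $F$, and set
$$v(b)=\min_{0\le x\le 1}\big(bf_1(x)-\ell_1(x)\big),\qquad u(a)=\min_{b\in I_2}\big(ab-v(b)\big).$$
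Then $u\in\mathcal K_1$, $v\in\mathcal K_2$ and $u(a)+v(b)\le ab$. Also $\ell_1\le u\circ f_1$ and $\ell_2\le v\circ f_2$. For admissible $\mathbf A$, Theorem 2(i) gives
$$\ell_1(x_1)+\ell_2(x_2)\le\mathbb E^*u(A_1)+\mathbb E^*v(A_2)\le\mathbb E[A_1A_2]+\omega_1+\omega_2 .$$
This proves the upper bound.

Conversely, given $u\in\mathcal K_1$ and $A_1$, put $v(b)=\min_{a\in I_1}(ab-u(a))$. Both functions are concave, and they are nondecreasing because the ranges are nonnegative. Let $A_2\in I_2$ be a one-sided derivative of $u$ at $A_1$, so that $u(A_1)+v(A_2)=A_1A_2$. Theorem 2(ii) produces an error of at least $\mathbb E^*u(A_1)-\mathbb Eu(A_1)-\gamma$. The same argument applies to $\omega_2$. ■

Infinite dictionaries, such as all powers or all truncations, need another measure of size. Given points $a_1,\dots,a_n$ and thresholds $\tau_1,\dots,\tau_n$, the *pattern* of $q$ is $\{j:q(a_j)>\tau_j\}$. The *pseudo-dimension* of $D_i$ is the largest $n$ for which $\hat D_i$ realizes all $2^n$ patterns for some points and thresholds. By the Sauer–Shelah lemma [13], pseudo-dimension at most $k$ allows at most $(en/k)^k$ patterns on $n\ge k$ points.

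**THEOREM 4** *Let $m\ge1$ and $k\ge2$. Up to absolute constant factors, the infimum of the worst-case error is*

*(i) $\Delta/\log^2(2m)$ over product rules of order $m$;*

*(ii) $\Delta/k^2$ over dictionaries whose two parts have pseudo-dimension at most $k$;*

*(iii) $\Delta/m^{3/2}$ over joint rules of order $m$.*

**Proof:** By Theorems 1 and 3 and symmetry, it suffices to estimate $\omega_1$. Put $z=(a-a_1^L)/|I_1|$. The members of $\mathcal K_1$ are the functions
$$u(a)=a_2^La+\Delta\, g(z),\qquad g\in\mathcal K, \tag{2}$$
where $\mathcal K$ consists of the concave functions on $[0,1]$ with slopes in $[0,1]$. If every such $u$ is within uniform distance $\epsilon\Delta$ of $\hat D_1$, then adding a constant gives $\omega_1\le2\epsilon\Delta$. The identity transformation achieves $\epsilon=1$, which settles the upper bounds for bounded $m$ and $k$.

*Relation between (i) and (ii).* One transformation has pseudo-dimension at most two. If $m$ transformations realize all patterns on $n\ge2$ points, then $2^n\le m(en/2)^2$, so $n\le\max(19,2\log_2m)$. It is therefore enough to prove the upper bound in (i) and the lower bound in (ii).

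*Upper bound in (i).* By Bronshtein's theorem [2], the set $\{g\in\mathcal K:g(0)=0\}$ has a uniform $\epsilon$-net with at most $\exp(C\epsilon^{-1/2})$ elements. Take its image under (2) as $D_1$.

*Lower bound in (ii).* Put $n=40k$, $h=1/(n+1)$ and $z_j=jh$. For $\mathbf s\in\{-1,1\}^n$, with $s_0=s_{n+1}=0$, let $g_{\mathbf s}$ interpolate linearly the values
$$g_{\mathbf s}(z_j)=z_j-z_j^2/2+s_jh^2/4,\qquad 0\le j\le n+1 .$$
Its second differences are nonpositive, its first slope is at most one, and its last slope is nonnegative. Thus $g_{\mathbf s}\in\mathcal K$. Let $u_{\mathbf s}$ be the corresponding function (2). As thresholds at the $n$ interior grid points, use the values obtained with $\mathbf s=0$.

Identify patterns with sign vectors. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}=e^{-5k}$ of all sign vectors. There are at most $(40e)^k<e^{5k}$ patterns, so some $\mathbf s$ differs from every pattern in more than $n/4$ places. At each such place a majorant $q\in\hat D_1$ exceeds $u_{\mathbf s}$ by at least $\Delta h^2/4$. Taking $A$ uniform on the interior grid points gives
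$$\omega_1\ge\frac{\Delta}{16(40k+1)^2}. \tag{3}$$

*Part (iii).* The required estimates for linear spaces are proved in Appendix A. ■

Accuracy $\epsilon\Delta$ thus requires $\exp(\Theta(\epsilon^{-1/2}))$ separate envelopes, but only $\Theta(\epsilon^{-2/3})$ simultaneously convexified functions.

## 4. Products of Many Univariate Functions

In this section all ranges equal $[1,r]$, where $r>1$ is fixed, and $\rho=\log r$. Since $F$ varies between $1$ and $r^N$, the error is measured by a ratio. The best guarantee of a product rule of order $m$ is
$$R(N,m)=\inf_{|D_i|\le m}\ \sup_{f_1,\dots,f_N,\mathbf x}\frac{\phi(F)(\mathbf x)}{L_D(\mathbf x)}\ \ge1 .$$
It will be compared with Specht's ratio [14],
$$S=S(r)=\max_{0\le w\le1}\frac{1-w+wr}{r^w}=\frac{(r-1)\,r^{1/(r-1)}}{e\log r}.$$
Transformations are regarded as functions of $t=\log a\in[0,\rho]$ whenever convenient.

### 4.1. The Lower Bound

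**THEOREM 5** *There is a constant $C_r$ such that, for all $N\ge2$ and $m\ge1$,*
$$R(N,m)\ge S(r)-C_r\frac{\log(2m)}{\log N}.$$
*The bound holds already for increasing, convex, real analytic factors.*

In the construction the first factor jumps between $1$ and $r$, and the others move slightly so as to keep the product almost constant. These other factors are smoothings of functions with a kink, so the envelope charges for their movement to first order. The kinks are placed where the dictionary charges almost nothing.

Let $X$ be a standard Cauchy variable and let $y>0$. Put $Z=yX$ if $|yX|\le\rho/3$, and $Z=0$ otherwise. Direct integration gives
$$\mathbb E|Z|=\frac y\pi\log\Big(1+\frac{\rho^2}{9y^2}\Big),\qquad \mathbb EZ^2\le\frac{2\rho y}{3\pi}. \tag{4}$$
Although $\mathbb E|Z|$ has order $y\log(1/y)$, the next lemma finds a point at which $m$ given Lipschitz functions lose only $O(y\log 2m)$.

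**LEMMA 1** *If $g_1,\dots,g_m$ are $\Lambda$-Lipschitz on $[0,\rho]$, then there is $\sigma\in[\rho/3,2\rho/3]$ such that*
$$\mathbb E\,g_j(\sigma+Z)\ge g_j(\sigma)-\Lambda y\,\big(\log(12m)+2\big),\qquad j=1,\dots,m .$$

**Proof:** Extend $g=g_j$ to an even $2\rho$-periodic function, and let $U(\sigma,s)=\mathbb Eg(\sigma+sX)$ be its Poisson integral. Then $U$ is harmonic for $s>0$, $|U_\sigma|\le\Lambda$, and $U\to g$ uniformly as $s\to0$. Write $\langle\cdot\rangle$ for the mean over a period in $\sigma$.

The first step is the classical argument for conjugate functions [17, Ch. VII]. The function $W=(U_s+\mathrm iU_\sigma)/\Lambda$ is holomorphic in $\sigma+\mathrm is$, is periodic, and tends uniformly to zero as $s\to\infty$. By Cauchy's theorem, $\langle e^{-W}\rangle=1$ at every height. Taking real parts gives
$$\big\langle e^{-U_s/\Lambda}\big\rangle\le1/\cos1 .$$
Apply Jensen's inequality to the average over $s\in[y_0,y]$ and let $y_0\to0$. This yields
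$$\Big\langle\exp\frac{g(\sigma)-U(\sigma,y)}{\Lambda y}\Big\rangle\le\frac1{\cos1}<2 .$$

By Markov's inequality, $g(\sigma)-U(\sigma,y)>\Lambda y\log(12m)$ on less than a fraction $1/(6m)$ of the period. The interval $[\rho/3,2\rho/3]$ is one sixth of the period, so it contains a point outside all $m$ exceptional sets. Finally, replacing $yX$ by $Z$ changes the expectation by at most $\Lambda\rho\,\mathbb P(|yX|>\rho/3)\le6\Lambda y/\pi<2\Lambda y$. ■

Transformations need not be Lipschitz, and they may be multiplied by arbitrarily large constants. Both difficulties are handled by adding a rare jump to the end of the range. Put
$$\chi(z)=\min(z,rz),\qquad \Lambda=3r/\rho,\qquad \eta=\Lambda y\big(\log(12m)+2\big).$$

**LEMMA 2** *Suppose that $|D_i|\le m$, $\eta\le1$ and $0\le c\le1$. There is $\sigma\in[\rho/3,2\rho/3]$ with the following property. Let $T$ equal $\rho$ with probability $\eta$, have the law of $\sigma+Z$ with probability $(1-\eta)c$, and equal $\sigma$ otherwise. Then $\mathbb Eq(T)\ge-\eta r\rho$ for every $q\in\hat D_i$ satisfying $q(t)\ge\chi(t-\sigma)$ on $[0,\rho]$.*

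**Proof:** Without changing $\hat D_i$, normalize each $p\in D_i$ so that $\inf p=0$ and $p(\rho)\in\{0,1\}$. Let
$$\bar p(t)=\inf_{0\le s\le\rho}\big(p(s)+\Lambda|t-s|\big)$$
be its largest $\Lambda$-Lipschitz minorant. Choose $\sigma$ by applying Lemma 1 to the functions $\bar p$.

Let $q=\alpha+\beta p$ be a majorant of $\chi(\cdot-\sigma)$. Then $\alpha=\inf q\ge-r\rho$. If $\alpha\ge0$ there is nothing to prove. Otherwise $\beta p(\rho)>q(\rho)\ge\rho/3$, so $p(\rho)=1$ and $\beta>\rho/3$. Therefore $(\chi(\cdot-\sigma)-\alpha)/\beta$ is a $\Lambda$-Lipschitz minorant of $p$, and hence of $\bar p$. In particular $\alpha+\beta\bar p(\sigma)\ge0$, and so $\mathbb Eq(\sigma+Z)\ge-\beta\eta$. Since $q(\sigma)\ge0$,
$$\mathbb Eq(T)\ge\eta(\alpha+\beta)-\beta\eta=\eta\alpha\ge-\eta r\rho .\qquad\blacksquare$$

**Proof of Theorem 5:** Put $n=N-1$. By enlarging $C_r$ we may assume that $n\ge112$, so that $\log(1+n^2)\ge3\pi$. By (4) and continuity, there is $0<y\le\rho/(3n)$ with $n\,\mathbb E|Z|=\rho$. For this value $ny\le\pi\rho/(2\log n)$, and hence
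$$n\,\mathbb EZ^2\le\frac{\rho^2}{3\log n},\qquad n\eta\le\frac{3\pi r}{2}\cdot\frac{\log(12m)+2}{\log n}. \tag{5}$$
If $\eta>1$, then (5) makes the theorem trivial for sufficiently large $C_r$. Assume therefore that $\eta\le1$.

Let $w$ attain the maximum defining $S$. For $i\ge2$ choose $\sigma_i$ by Lemma 2 with $c=2w(1-w)$, and put $P=\exp(\sum_{i\ge2}\sigma_i)$. Define
$$u_1(a)=Pa,\qquad u_i(a)=P\chi(\log a-\sigma_i)\quad(i\ge2).$$
These functions are continuous, concave and increasing. With $z_i=\log a_i-\sigma_i$ one has $\chi(z_i)\le a_1z_i$ for every $a_1\in[1,r]$. Thus
$$\sum_iu_i(a_i)\le Pa_1\Big(1+\sum_{i\ge2}z_i\Big)\le\prod_ia_i ,$$
as Theorem 2(ii) requires.

Next the random vector is constructed. Let $B$ be a Bernoulli variable with mean $w$, and put $T_1=\rho B$. Given $B$, draw $Y_2,\dots,Y_N$ independently as follows:

- If $B=0$, then $Y_i$ is a copy of $|Z|$ with probability $w$, and is zero otherwise.
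- If $B=1$, then $Y_i$ is a copy of $-|Z|$ with probability $1-w$, and is zero otherwise.

Unconditionally, $Y_i$ is a copy of $Z$ with probability $c$ and is zero otherwise. Conditionally,
$$n\,\mathbb E[Y_i\mid B]=\rho(w-B). \tag{6}$$
Independently for each $i\ge2$, put $T_i=\rho$ with probability $\eta$, and $T_i=\sigma_i+Y_i$ otherwise. Let $A_i=e^{T_i}$ for all $i$.

For $i\ge2$ the law of $T_i$ is the one in Lemma 2. Therefore
$$\sum_i\mathbb E^*u_i(A_i)\ge P\,(1-w+wr-n\eta r\rho). \tag{7}$$
On the other hand, $e^v\le1+v+rv^2$ for $|v|\le\rho$, so
$$\mathbb E[e^{T_i-\sigma_i}\mid B]\le1+\mathbb E[Y_i\mid B]+r\,\mathbb EZ^2+r\eta .$$
Conditional independence, the inequality $1+v\le e^v$, and (6) give
$$\mathbb E\prod_iA_i\le P\,r^w\exp\big(rn(\mathbb EZ^2+\eta)\big). \tag{8}$$
Apply Theorem 2(ii) and let $\gamma\to0$. By (7) and (8), the worst-case ratio of $D$ is at least
$$(S-n\eta r\rho)\exp\big(-rn(\mathbb EZ^2+\eta)\big).$$
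The estimates (5) complete the proof. ■

### 4.2. Upper Bounds

Part (i) of the next theorem shows that the constant $S(r)$ in Theorem 5 is exact. It follows from a standard rounding argument of Shapley–Folkman type [1], and is included for completeness. Part (ii) shows that the barrier does not extend to all polynomial orders.

**THEOREM 6** *For continuous factors with range $[1,r]$:*

*(i) the logarithmic rule satisfies $\phi(F)\le S(r)L$, so $R(N,m)\le S(r)$;*

*(ii) for every $\epsilon>0$ there is an integer $d=d(r,\epsilon)$ such that $R(N,(2N)^d)\le1+\epsilon$ for all $N$.*

**Proof:** The following *vertex argument* is used twice. On the intersection of a rectangle with a hyperplane $\sum_it_i=s$, an affine function attains its maximum, and also its minimum, at a point with at most one coordinate strictly between its bounds.

Let $\sum_i\ell_i(x_i)$ be an affine minorant of $F$. Since $\phi(F)\ge1$, we may assume that it is positive somewhere. Put $u_i(t)=\max\{\ell_i(x):f_i(x)=e^t\}$. These functions are bounded and upper semicontinuous. Writing $s=\sum_it_i$, one has $\sum_iu_i(t_i)\le e^s$.

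The concave envelope $\bar u_i$ is continuous. It is affine on an interval containing $t_i$, possibly a single point, at whose ends it equals $u_i$. The vertex argument gives, for some $w\in[0,1]$ and $h\in[0,\rho]$,
$$\sum_i\bar u_i(t_i)\le(1-w)e^{s-wh}+we^{s+(1-w)h}\le Se^s .$$
Let $\mathbf t^*$ maximize $e^{-s}\sum_i\bar u_i(t_i)$. Put $s^*=\sum_it_i^*$, $P=\sum_i\bar u_i(t_i^*)>0$ and $s_0=\log(P/S)$, so that $s_0\le s^*$. The concave function $\sum_i\bar u_i$ lies below $Pe^{s-s^*}$ and touches it at $\mathbf t^*$. It therefore lies below the tangent $P(1+s-s^*)$. Hence there are constants $c_i$ with
$$u_i(t)\le c_i+Pt,\qquad\sum_ic_i=P(1-s_0). \tag{9}$$
These majorants sum to $P(1+s-s_0)\le Se^s$. Theorem 2(i) now gives $\phi(F)\le SL_D$ for $D_i=\{\log\}$. By Jensen's inequality this $L_D$ is the logarithmic rule, which proves (i).

For (ii), put $\theta_i=(c_i+Pt-u_i)/P\ge0$ and $z=s-s_0$. Then
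$$\sum_i\theta_i(t_i)\ge G(z):=\max\{0,\ 1+z-e^z/S\}. \tag{10}$$
The function $G$ vanishes for $z\le-1$, is at most $\log S$, and is $M$-Lipschitz for some $M=M(r)$. Thus (10) remains true when each $\theta_i$ is replaced by the largest $M$-Lipschitz minorant of $\min(\theta_i,\log S)$.

Fix $\delta\in(0,1/2]$, and divide $[0,\rho]$ into $\lceil M\rho/\delta\rceil$ equal cells. On each cell replace $\theta_i$ by its convex envelope there, which lowers it by at most $\delta$. By the vertex argument the loss is incurred in only one coordinate, so now $\sum_i\theta_i\ge G-\delta$.

Apply Lemma 3 of Appendix B on every cell. It provides a family of at most $(2N)^d$ functions, independent of the factors, which contains $\tilde\theta_i$ with
$$\max\{0,(1-2\delta)\theta_i-2\delta/N\}\le\tilde\theta_i\le\theta_i .$$
It follows that $\sum_i\tilde\theta_i\ge\max(0,G-\delta')$, where $\delta'=\delta(3+2\log S)$.

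Let $D_i$ consist of the functions $t-\tilde\theta(t)$, with $\tilde\theta$ in this family. Every modification has lowered $\theta_i$, so $q_i=c_i+P(t-\tilde\theta_i)$ is a majorant of $u_i$ in $\hat D_i$. If $G(z)=0$, then $\sum_iq_i\le P(1+z)\le e^s$. If $G(z)>0$, then $z>-1$ and
$$\sum_iq_i\le e^s+\delta'P\le(1+eS\delta')\,e^s .$$
Choose $\delta$ with $eS\delta'\le\epsilon$ and apply Theorem 2(i). ■

Together, Theorems 5 and 6(i) give
$$\lim_{N\to\infty}R(N,m_N)=S(r)\qquad\text{whenever } m_N=N^{o(1)}. \tag{11}$$

## 5. Examples

**Example 1.** Let the two ranges be positive. Let each $D_i$ contain all truncations $\min(a,c)$, all powers $\pm a^\kappa$, and $\pm\log a$. The subgraph of $\alpha+\beta\min(a,c)$ is an intersection of two half-planes. The difference of two functions $\alpha+\beta a^\kappa$ changes sign at most twice. Each family thus has finite pseudo-dimension, and by the Sauer–Shelah lemma so does their union. By (3), the worst-case error is at least a fixed positive multiple of $\Delta$. This remains true if any number of these transformations are combined, with their parameters tuned to the factors.

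**Example 2.** One has $S(10)\approx1.86$ and $S(100)\approx8.3$. By (11), for long products with range $[1,100]$, every product rule of fixed order can fall short of the envelope by a factor approaching $S(100)$. Combining the logarithmic rule with all groupings of [10] and any fixed finite list of powers and truncations does not lower this limit.

**Example 3.** These gaps affect the fathoming test of [10] directly. Suppose that $\phi(F)(\mathbf x)-L(\mathbf x)>\gamma>0$. Choose an affine minorant $\ell$ of $F$ with $\ell(\mathbf x)>L(\mathbf x)+\gamma$, and consider the equation
$$F-\ell+\gamma=0 .$$
Its residual is at least $\gamma$ on the whole rectangle, and the convex envelope certifies this. At $\mathbf x$, however, $L-\ell+\gamma$ is negative, as is every underestimator of $-(F-\ell+\gamma)$. The relaxed problem has zero slack, and the rectangle is not discarded.

## 6. Summary and Conclusions

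The accuracy of product rules is governed by how well their dictionaries majorize concave functions. For two factors with nonnegative ranges this gives the optimal worst-case orders $1/\log^2(2m)$, $k^{-2}$ and $m^{-3/2}$ for finite dictionaries, dictionaries of pseudo-dimension $k$, and joint rules. In particular, no dictionary of finite pseudo-dimension yields the envelope for all factors. For many factors with a fixed range $[1,r]$, the logarithmic rule is asymptotically optimal among product rules of subpolynomial order. Rules of polynomial order reach any fixed ratio above one.

These statements concern a single rectangle. They count transformations, and do not account for the cost of evaluating $\Psi$. Ranges which change sign are not treated. It remains open whether the term $\log(2m)/\log N$ in Theorem 5 is optimal, and whether joint rules face a similar barrier for long products.

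## Appendix A. Estimates for Linear Dictionaries

This appendix proves Theorem 4(iii). The underlying approximation rate is that of Gluskin [4] for functions with integrable second derivative. A direct proof is given in the form needed here.

*Lower bound.* Let $D_1$ be a linear space of dimension at most $m$. Put $n=2(m+2)$, $h=1/(n+1)$ and $z_j=jh$ for $1\le j\le n$. Let $V\subset\mathbb R^n$ be spanned by the restrictions of $D_1$, $1$ and $z$ to this grid. The orthogonal projection $\Pi$ onto $V^\perp$ has trace at least $n/2$, so $\Pi_{jj}\ge1/2$ for some $j$. The vector $\mathbf c=\Pi\mathbf e_j$ satisfies
$$c_j=\|\mathbf c\|_2^2\ge\|\mathbf c\|_1/\sqrt{2n}.$$
Rescale it so that $\|\mathbf c\|_1=2$. Then $c_j\ge\sqrt{2/n}$, and $\mathbf c=\mu'-\mu$ for two probability measures which agree on $V$.

The functions $g_l=\min(z,lh)$ belong to $\mathcal K$, and $2g_j-g_{j-1}-g_{j+1}=h\mathbf e_j$ on the grid. One of these three functions, say $g$, therefore has $|\langle\mathbf c,g\rangle|\ge hc_j/4$. Exchange $\mu$ and $\mu'$ if necessary to make the inner product positive. For the function $u$ in (2) and every majorant $q\in\hat D_1$,
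$$\int q\,d\mu=\int q\,d\mu'\ge\int u\,d\mu'\ge\int u\,d\mu+\frac{\Delta}{4(2m+5)\sqrt{m+2}} .$$

*Upper bound.* Fix $k\ge1$. For a dyadic interval $J$, let $\tau_J$ be the tent function of height one supported on $J$. Every $g\in\mathcal K$ equals its piecewise linear interpolant on $2^k$ equal cells plus
$$\sum_{l\ge0}\ \sum_{|J|=2^{-k-l}}b_J\tau_J .$$
Here $b_J$ is $|J|/4$ times the drop in average slope between the two halves of $J$. Thus $b_J\ge0$, and the coefficients at level $l$ sum to at most $2^{-k-l}/4$. Discarding the levels $l>k/2$ costs $O(2^{-3k/2})$.

The other levels are compressed by a standard finite field construction (see [3]). For $0\le l\le k/2$ take a field with $Q=2^{\lceil k/2-l/4\rceil}$ elements. Since $Q^4\ge2^{k+l}$, the intervals of level $l$ can be labelled by distinct polynomials of degree at most three. Let $\Gamma_{JJ'}$ be the fraction of the field on which two labels agree. This matrix has unit diagonal and off-diagonal entries in $[0,3/Q]$. Its rank is at most $Q^2$, since it is a multiple of the Gram matrix of the indicator vectors of the graphs of the labels.

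Replace $\tau_J$ by $\sum_{J'}\Gamma_{JJ'}\tau_{J'}$. The tents of one level do not overlap, so the uniform change is at most $3/Q$. The total error of these replacements is at most
$$\sum_l2^{-k-l}\,2^{-k/2+l/4}=O(2^{-3k/2}).$$
All approximants lie in a fixed space which contains the affine functions and has dimension at most $2^k+1+\sum_l4\cdot2^{k-l/2}=O(2^k)$. Taking the largest $k$ for which this dimension is at most $m$ gives $\omega_1=O(\Delta m^{-3/2})$. ■

## Appendix B. Relative Approximation of Convex Functions

**LEMMA 3** *Fix $h,M,b>0$ and $0<\delta\le1/2$. For every $N$ there is a family of $(2N)^{O(1)}$ step functions on $[0,h]$ with the following property. For each convex $M$-Lipschitz function $\theta:[0,h]\to[0,b]$, some member $\tilde\theta$ satisfies*
$$\max\{0,(1-2\delta)\theta-2\delta/N\}\le\tilde\theta\le\theta .$$
*The exponent depends only on $h,M,b$ and $\delta$.*

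**Proof:** The function $\theta$ is the maximum of the monotone convex functions $\min_{s\ge t}\theta(s)$ and $\min_{s\le t}\theta(s)$. Taking the maximum of two approximants preserves the required inequalities. By symmetry it suffices to treat nondecreasing $\theta$. Extend it beyond $h$ with slope $M$.

Put $\lambda_{-1}=0$ and $\lambda_j=\delta(1+\delta)^j/N$ for $j\ge0$. Let $j_0$ and $k$ be the least indices with $\lambda_{j_0}>\theta(0)$ and $\lambda_k>b$. Then $0\le j_0\le k=O(\log2N)$. For $j_0\le j\le k+1$, let $d_j$ be the unique point with $\theta(d_j)=\lambda_j$. All these points are $O(1)$. By the Lipschitz bound and convexity, the gaps $g_j=d_{j+1}-d_j$ satisfy
$$g_j\ge\frac{\delta^2}{MN},\qquad g_{j+1}\le(1+\delta)g_j\le2g_j .$$

For $j_0\le j\le k$ put $n_j=\lfloor\log_2g_j\rfloor$, and choose an integer multiple $\xi_j$ of $2^{n_j}$ in $[d_j,d_{j+1}]$. Set $\xi_{j_0-1}=0$. Define $\tilde\theta=\lambda_j$ on $[\xi_j,\xi_{j+1})$ for $j_0-1\le j<k$. These intervals cover $[0,h]$, because $\xi_k\ge d_k>h$. On the $j$th interval $\lambda_j\le\theta\le\lambda_{j+2}$. The required inequalities follow from $(1+\delta)^{-2}\ge1-2\delta$ and $\lambda_1\le2\delta/N$.

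It remains to count the possible functions. There are $O(\log2N)$ choices of $j_0$. Since $n_{j+1}\le n_j+1$, the integer sequence $j-n_j$ is nondecreasing. Its length and its absolute values are $O(\log2N)$, so there are $(2N)^{O(1)}$ such sequences.

Fix one of them. There are $O(N)$ choices of $\xi_{j_0}$. Since $0\le\xi_{j+1}-\xi_j\le3g_j<6\cdot2^{n_j}$, each subsequent point has at most
$$6\cdot2^{n_j-n_{j+1}}+1\le8\cdot2^{n_j-n_{j+1}}$$
choices. The product of these bounds telescopes to at most $8^k2^{n_{j_0}-n_k}=(2N)^{O(1)}$. ■

## References

1. J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1:225, 1976.
2. E.M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393, 1976.
3. R.A. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23:918, 2007.
4. E.D. Gluskin. On a problem concerning diameters. *Dokl. Akad. Nauk SSSR*, 219:527, 1974.
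5. T. He and M. Tawarmalani. A new framework to relax composite functions in nonlinear programs. *Math. Prog.*, 190:427, 2021.
6. T. He and M. Tawarmalani. Tractable relaxations of composite functions. *Math. Oper. Res.*, 47:1110, 2022.
7. A. Khajavirad, J.J. Michalek and N.V. Sahinidis. Relaxations of factorable functions with convex-transformable intermediates. *Math. Prog.*, 144:107, 2014.
8. A. Lundell and T. Westerlund. Convex underestimation strategies for signomial functions. *Optim. Methods Softw.*, 24:505, 2009.
9. V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 15:291, 1999.
10. C.D. Maranas and C.A. Floudas. Finding all solutions of nonlinearly constrained systems of equations. *J. Glob. Opt.*, 7:143, 1995.
11. G.P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Prog.*, 10:147, 1976.
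12. H.S. Ryoo and N.V. Sahinidis. Analysis of bounds for multilinear functions. *J. Glob. Opt.*, 19:403, 2001.
13. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145, 1972.
14. W. Specht. Zur Theorie der elementaren Mittel. *Math. Z.*, 74:91, 1960.
15. A. Tsoukalas and A. Mitsos. Multivariate McCormick relaxations. *J. Glob. Opt.*, 59:633, 2014.
16. H. Zhu, T. He and M. Tawarmalani. Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458, 2026.
17. A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 2nd edition, 1959.
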